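\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Open Problem}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\Large\bf Supports of quasi-copulas and rectangular length}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
The support of a bivariate quasi-copula can have any Hausdorff dimension in $]1,2[$, whether or not the quasi-copula induces a signed measure. We show that the relevant size of a compact set is its \emph{rectangular length}, obtained by tiling the set with small rectangles and adding their shorter sides. Locally in the open unit square, a compact set is the support of a quasi-copula exactly when all its portions have positive rectangular length, and it then forces the quasi-copula to induce a signed measure exactly where this length is finite. A variant of the length characterizes the compact sets that can carry negative mass. In dimension $n\ge3$, the underlying finiteness criterion for Lipschitz functions is still sufficient but no longer necessary.

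\section{Introduction}

Quasi-copulas were introduced in \cite{Alsina93} and described analytically in \cite{Genest99}. They arise as pointwise bounds of sets of copulas and as aggregation functions (see the survey \cite{Arias2020}). A copula distributes a unit of mass over the square. A quasi-copula assigns a mass, possibly negative, to each rectangle, and these masses need not come from any signed measure \cite{FerRodUb2011}. In the sense of Baire category they typically do not \cite{Durante2016}. The bivariate quasi-copulas that do induce a signed measure have been characterized through series of copulas \cite{Stopar2024} (see also \cite{Dolinar2023}).

Fern\'andez-S\'anchez, Quesada-Molina and \'Ubeda-Flores \cite{FQU} defined the support of an arbitrary quasi-copula. Extending results for copulas \cite{Fredricks2005}, they proved that its Hausdorff dimension is at least $1$, and that each value in $]1,2[$ occurs both with and without an induced signed measure. This leaves two basic questions. What can a support look like? And which supports force the existence of a signed measure? For copulas, the sets that can carry mass are known from the duality theory of Kellerer \cite{Kellerer1984} (see \cite{Cote2026} for a recent account). That theory depends on positivity, and we shall see that its criterion fails for quasi-copulas.

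We answer both questions for bivariate quasi-copulas, locally in the open square and for arbitrary compact sets $K$. The answers involve one geometric quantity, the rectangular length $\ell(K)$. The central result (Theorem \ref{core}) is that
\begin{quote}
\emph{$\ell(K)<\infty$ if, and only if, the mixed derivative of a Lipschitz function is a finite signed measure whenever it is supported in $K$.}
\end{quote}
It leads to the local classification of supports (Theorem \ref{local}) and to a global result on the location of negative mass (Theorem \ref{negative}). We also prove that a support of $\sigma$-finite one-dimensional Hausdorff measure is locally, in the open square, the support of a copula, and that this threshold is sharp (Theorem \ref{hausdorff}).

The main difficulty is to build, on an arbitrary set of infinite rectangular length, a function with infinite variation and bounded first derivatives. We use the max-flow min-cut theorem to reduce this to a problem about measures. We then solve that problem with a measurable form of the counting argument of Beck and Fiala \cite{Beck1981}.

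Section \ref{prelim} collects notation and two auxiliary facts. In Section \ref{length} we define the rectangular length and relate it to Lipschitz functions. Section \ref{main} contains the main results. Section \ref{multi} deals with higher dimensions, and Section \ref{conclus} gives our conclusions.

\section{Preliminaries}\label{prelim}

A \emph{rectangle} is a set $R=[a,b]\times[c,d]\subseteq[0,1]^2$, possibly degenerate, and we put $w(R)=\min\{b-a,d-c\}$. Interiors are taken in $\mathbb R^2$, and rectangles are \emph{non-overlapping} if their interiors are disjoint. We write $\lambda$ for the Lebesgue measure on the line and
$$V_F(R)=F(b,d)-F(b,c)-F(a,d)+F(a,c).$$
A function $F$ on $[0,1]^2$ is \emph{grounded} if $F(t,0)=F(0,t)=0$ for all $t$. A grounded function $Q$ with $Q(t,1)=Q(1,t)=t$ is a \emph{copula} if it is 2-increasing, i.e., $V_Q(R)\ge0$ for every $R$. It is a \emph{quasi-copula} if $V_Q(R)\ge0$ for every $R$ with a side on the boundary of the square. Equivalently, $Q$ is non-decreasing and 1-Lipschitz in each variable \cite{Genest99}.

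The grounded Lipschitz functions form a Banach space $\mathcal L$ under the norm
$$\|F\|=\sup\{|V_F(R)|/w(R): w(R)>0\},$$
and every quasi-copula has norm $1$. As in \cite{FQU}, the \emph{support} $\supp(F)$ is the complement of the set of points having a neighbourhood in $[0,1]^2$ in which all rectangles satisfy $V_F(R)=0$. The \emph{negative support} $\supp^-(F)$ is defined in the same way with the condition $V_F(R)\ge0$. By subdivision and continuity, $V_F(R)=0$ whenever $\mathrm{int}(R)$ misses $\supp(F)$, and $V_F(R)\ge0$ whenever $\mathrm{int}(R)$ misses $\supp^-(F)$. For compact $K\subseteq[0,1]^2$, the functions with $\supp(F)\subseteq K$ form a closed subspace $\mathcal L(K)$.

The \emph{restriction} of $F$ to $R$ is the grounded function $F_R$ with $V_{F_R}(S)=V_F(R\cap S)$. We have $\|F_R\|\le\|F\|$ and $\supp(F_R)\subseteq R\cap\supp(F)$, and likewise for $\supp^-$. If $\supp(F)\subseteq R$, then $F_R=F$.

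Let $\Var(F)$ be the supremum of $\sum_j|V_F(S_j)|$ over all finite non-overlapping families of rectangles. It is classical that $F\in\mathcal L$ \emph{induces a signed measure}, i.e., $V_F(R)=\mu_F(R)$ for a finite signed Borel measure $\mu_F$, if, and only if, $\Var(F)<\infty$. In that case $\Var(F)=|\mu_F|([0,1]^2)$, the measure $|\mu_F|$ is concentrated on $\supp(F)$, and $\mu_F^-$ is concentrated on $\supp^-(F)$. We say that $F$ induces a signed measure \emph{near} $z$ if $F_R$ induces one for some $R$ with $z\in\mathrm{int}(R)$. As in \cite{FQU}, $\mathcal Q_S$ is the set of quasi-copulas that induce a signed measure, and $\mathcal Q_N$ is the set of the others.

A set is \emph{marginally null} if it lies in $(A\times[0,1])\cup([0,1]\times B)$ for some $A,B$ with $\lambda(A)=\lambda(B)=0$. We use the following theorem of Kellerer \cite{Kellerer1984}: \emph{a Borel set $E$ is marginally null if, and only if, $\mu_C(E)=0$ for every copula $C$.}

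A finite positive measure $\nu$ on $[0,1]^2$ with absolutely continuous marginals can be disintegrated as
$$\nu(E)=\int_0^1\nu_x(E_x)\,\mathrm dx=\int_0^1\nu^y(E^y)\,\mathrm dy,$$
where $E_x$ and $E^y$ are the vertical and horizontal sections of $E$. The finite measures $\nu_x,\nu^y$ are not normalized. We call $\nu$ \emph{admissible} if, for almost all $x$ and $y$, no atom of $\nu_x$ or $\nu^y$ has mass greater than $1$. Measures of copulas are admissible. So are measures dominated by an admissible one, and finite sums of mutually singular admissible measures. We set
$$\Lambda(K)=\sup\{\nu(K):\nu\text{ is admissible}\}.$$

\begin{lemma}\label{adm}
If $F\in\mathcal L$ induces a signed measure and $\|F\|\le1$, then $|\mu_F|$ is admissible.
\end{lemma}

\begin{proof}
Write $\mu=\mu_F$. For each interval $J$, the inequality $|\mu(A\times J)|\le\lambda(A)$ holds for intervals $A$, hence for Borel sets $A$. If $\lambda(A)=0$, it follows that $\mu$ vanishes on all Borel subsets of $A\times[0,1]$ (compare \cite[Lemma 9]{Stopar2024}). So the first marginal of $|\mu|$ is absolutely continuous, and $\mu$ has signed sections $\mu_x$ with $|\mu|_x=|\mu_x|$. For almost every $x$ we have $|\mu_x(J)|\le1$ for all closed rational intervals $J$. Shrinking $J$ to a point bounds the atoms by $1$. The other variable is treated in the same way.
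\end{proof}

A \emph{window} is a non-degenerate rectangle $W=I\times J\subset\,]0,1[^2$ with $\lambda(I)+\lambda(J)<1$. Every point of $]0,1[^2$ is interior to a window. The next lemma shows that, inside a window, quasi-copulas are as general as Lipschitz functions. A discrete statement of this kind appears in \cite{Omladic2024}.

\begin{lemma}\label{complete}
Let $W$ be a window and let $F=F_W\in\mathcal L$. There are $\varepsilon>0$ and a bounded Borel function $g\ge0$, vanishing on $W$, such that
$$Q(x,y)=\varepsilon F(x,y)+\int_0^x\!\!\int_0^y g(s,t)\,\mathrm dt\,\mathrm ds$$
is a quasi-copula.
\end{lemma}

\begin{proof}
We may assume $\|F\|\le1$. Let $a$ and $b$ be the derivatives of $F(\cdot,1)$ and $F(1,\cdot)$. They are bounded by $1$ and vanish outside $I$ and $J$, respectively. Let $p$ and $q$ be the uniform probability densities on $[0,1]\setminus I$ and $[0,1]\setminus J$. Put $2c=1-\lambda(I)-\lambda(J)$, let $d$ be the distance from $W$ to the boundary of the square, and take $\varepsilon=cd$. Define
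$$g(x,y)=(\mathbf 1_I-\varepsilon a)(x)\,q(y)+p(x)\,(\mathbf 1_J-\varepsilon b)(y)+\bigl(2c+\varepsilon F(1,1)\bigr)p(x)q(y).$$
The marginals of $g$ are $1-\varepsilon a$ and $1-\varepsilon b$, so $Q$ has the required boundary values. Moreover, $g=0$ on $W$ and $g\ge c$ elsewhere.

Let $R$ have a side on the boundary of the square. If $R$ misses $W$, then clearly $V_Q(R)\ge0$. Otherwise $R\setminus W$ has area at least $d\,w(R)$, and $V_Q(R)\ge(cd-\varepsilon)w(R)=0$.
\end{proof}

We call $Q$ a \emph{completion} of $F$. Note that $Q_W=\varepsilon F$ and $\supp^-(Q)\subseteq\supp^-(F)$.

\section{Rectangular length}\label{length}

\begin{definition}
A \emph{tiling} of a compact set $K\subseteq[0,1]^2$ is a finite family of rectangles that covers $K$ and such that no point of $K$ is interior to two of them. It is \emph{strict} if the rectangles are non-overlapping. For $\delta\in\,]0,\infty]$, let $\ell_\delta(K)$ be the infimum of $\sum_iw(R_i)$ over all tilings of $K$ by rectangles of diameter at most $\delta$. The \emph{rectangular length} of $K$ is
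$$\ell(K)=\lim_{\delta\to0}\ell_\delta(K).$$
The quantities $\ell^*_\delta(K)$ and $\ell^*(K)$ are defined in the same way with strict tilings.
\end{definition}

These quantities are monotone in $K$, and $\ell\le\ell^*$. Let $\mathcal G_N$ be the grid of $N^2$ closed squares of side $1/N$. Intersecting tilings with these squares gives
\begin{equation}\label{grid}
\ell_{\sqrt2/N}(K)\le\sum_{S\in\mathcal G_N}\ell_\infty(K\cap S)\le N\ell_\infty(K),\qquad \ell(K)\le\sum_{S\in\mathcal G_N}\ell(K\cap S).
\end{equation}
In particular, $\ell(K)=0$ if, and only if, $\ell_\infty(K)=0$. The same statements hold for $\ell^*$.

\begin{lemma}\label{upper}
Let $K$ be compact and let $F\in\mathcal L$ with $\|F\|\le1$.
\begin{itemize}
\item[(a)] If $\supp(F)\subseteq K$, then $|F(1,1)|\le\ell_\infty(K)$ and $\Var(F)\le\ell(K)$.
\item[(b)] If $\supp^-(F)\subseteq K$, then $-F(1,1)\le\ell^*_\infty(K)$ and $\Var(F)\le F(1,1)+2\ell^*(K)$.
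\item[(c)] $\Lambda(K)\le\ell(K)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\{R_i\}$ be a tiling of $K$. Cut a rectangle $S$ into cells by the lines through the sides of all the $R_i$. A cell whose interior misses $K$ has volume $0$, and any other cell lies in exactly one $R_i$. Hence
\begin{equation}\label{add}
V_F(S)=\sum_iV_F(R_i\cap S).
\end{equation}
Taking $S=[0,1]^2$ gives the first bound. By continuity, $\Var(F)$ can be computed with pairwise disjoint rectangles $S_j$. If the tiling is fine enough, each $R_i$ meets at most one $S_j$, and \eqref{add} gives $\sum_j|V_F(S_j)|\le\sum_iw(R_i)$. This proves the second bound.

(b) For a strict tiling, each cell lies in at most one $R_i$, and the uncovered cells have nonnegative volume. So \eqref{add} holds with $\ge$ in place of $=$. As before, we obtain the first bound, and also $-\sum_jV_F(S_j)\le\ell^*(K)$ for every non-overlapping family. Apply this to the members of negative volume in a partition of the square.

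(c) Let $\nu$ be admissible and $\varepsilon>0$. Let $X_\delta$ be the set of $x$ such that $\nu_x(J)\le1+\varepsilon$ for all open intervals $J$ of length at most $2\delta$, and define $Y_\delta$ similarly with $\nu^y$. As $\delta\to0$, these sets increase to sets of full measure. A rectangle $R$ of diameter at most $\delta$ satisfies $\nu(R\cap(X_\delta\times Y_\delta))\le(1+\varepsilon)w(R)$. Thus $\nu(K\cap(X_\delta\times Y_\delta))\le(1+\varepsilon)\ell(K)$. Let $\delta\to0$ and then $\varepsilon\to0$.
\end{proof}

In particular, every quasi-copula satisfies
$$1\le\Var(Q)\le\ell(\supp(Q)),$$
and the first inequality is strict unless $Q$ is a copula.

The bounds on $F(1,1)$ in Lemma \ref{upper} are attained. The discrete step of the proof uses the known description of matrices with bounded partial row and column sums by network flows (see \cite{Borsik2025}).

\begin{theorem}\label{dual}
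For every compact $K\subseteq[0,1]^2$ there are $F,F^*\in\mathcal L$, of norm at most $1$, such that
$$\supp(F)\subseteq K,\quad F(1,1)=\ell_\infty(K),\qquad \supp^-(F^*)\subseteq K,\quad F^*(1,1)=-\ell_\infty^*(K).$$
\end{theorem}

\begin{proof}
Let $S_{ij}$ be the square of $\mathcal G_N$ in column $i$ and row $j$. Form a network with source $s$, sink $s'$, and two vertices $c_{ij},r_{ij}$ for each square. For all $i$ and $j$, include the closed paths
$$s,c_{i1},\ldots,c_{iN},s\qquad\text{and}\qquad s',r_{1j},\ldots,r_{Nj},s',$$
whose edges have capacity $1/2$ in either direction. If $S_{ij}$ meets $K$, join $c_{ij}$ and $r_{ij}$ by an edge of infinite capacity in either direction.

Consider a cut of finite capacity, and let $X$ be the side containing $s$. Call $S_{ij}$ \emph{vertical} if $c_{ij}\notin X$, and \emph{horizontal} if $r_{ij}\in X$. A square that meets $K$ is of exactly one of these types. The capacity of the cut is the number of maximal runs of vertical squares in the columns, plus the number of maximal runs of horizontal squares in the rows. These runs are rectangles with $w=1/N$. They cover $K$, and two of them can overlap only in a square that misses $K$. So they form a tiling, and the capacity is at least $N\ell_\infty(K)$.

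By the max-flow min-cut theorem there is a flow of at least this value. Let $t_{ij}$ be the net flow from $c_{ij}$ to $r_{ij}$. Then $\sum t_{ij}\ge N\ell_\infty(K)$. A sum of consecutive entries in a row or column of $(t_{ij})$ equals the net flow through two edges of capacity $1/2$, so it lies in $[-1,1]$. Let $F_N\in\mathcal L$ spread the mass $t_{ij}/N$ uniformly on $S_{ij}$. Then $\|F_N\|\le1$ and $F_N(1,1)\ge\ell_\infty(K)$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to some $F$ with the same two properties. A rectangle disjoint from $K$ has $F_N$-volume $0$ for large $N$, so $\supp(F)\subseteq K$. Lemma \ref{upper} gives $F(1,1)=\ell_\infty(K)$.

For $F^*$, add an arc of infinite capacity from $r_{ij}$ to $c_{ij}$ whenever $S_{ij}$ misses $K$. In a finite cut no square is now of both types, so the tiling is strict. The flow satisfies $t_{ij}\le0$ when $S_{ij}$ misses $K$. A limit point of $(-F_N)$ is the required function.
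\end{proof}

\begin{remark}\label{wave}\rm
Up to adding a function of the form $f(x)+g(y)$, the elements of $\mathcal L(K)$ are the Lipschitz functions that solve the wave equation $u_{xy}=0$ outside $K$. So a compact set $K\subset\,]0,1[^2$ is removable for Lipschitz solutions of this equation if, and only if, $\ell(K)=0$. Under a strengthened Lipschitz condition, removable sets were characterized by Chleb\'{\i}k and Kr\'al \cite{Chlebik1989}.
\end{remark}

\section{Supports and signed measures}\label{main}

\subsection{Balancing an admissible measure}

The marginals of an admissible measure may be very large. We show that signs can be inserted so that the distribution function has norm bounded by an absolute constant, while a fixed proportion of a large mass is kept.

\begin{theorem}\label{balance}
For every admissible measure $\nu$ there is a Borel function $h\colon[0,1]^2\to[-1,1]$ such that $F(x,y)=\int_{[0,x]\times[0,y]}h\,\mathrm d\nu$ satisfies
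$$\|F\|\le29\qquad\text{and}\qquad\Var(F)=\int|h|\,\mathrm d\nu\ge\tfrac14\,\nu([0,1]^2)-5.$$
\end{theorem}

We begin with some reductions. For a large integer $M$, restricting $\nu$ to the set of points $(x,y)$ with $\nu_x([0,1])\le M$ and $\nu^y([0,1])\le M$ removes a mass of at most $1$. We make this restriction, and $h$ will be set to zero on the removed set. After replacing a null set of sections by zero, \emph{all} sections have mass at most $M$ and atoms at most $1$. Let $m$ be the remaining total mass. It suffices to obtain $\|F\|\le29$ and $\int|h|\,\mathrm d\nu\ge m/4-4$.

Next we cut the sections into blocks. Put
$$\alpha(x,y)=\bigl(x,\lfloor\nu_x([0,y[)/12\rfloor\bigr),\qquad\beta(x,y)=\bigl(y,\lfloor\nu^y([0,x[)/12\rfloor\bigr).$$
The map $\alpha$ takes values in the set $\mathcal V_1$ of pairs $(x,k)$ with $k$ an integer and $0\le12k\le\nu_x([0,1])$. The map $\beta$ takes values in the analogous set $\mathcal V_2$. Let $\mathcal V$ be the disjoint union of $\mathcal V_1$ and $\mathcal V_2$, with the product $\sigma$ of Lebesgue measure and counting measure. Then
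\begin{equation}\label{blocks}
\sigma(\mathcal V)\le2+m/6.
\end{equation}
For $v=(x,k)\in\mathcal V_1$, the \emph{block} $\alpha^{-1}(v)$ is an interval in $\{x\}\times[0,1]$, and $\nu_v$ denotes the restriction of $\delta_x\times\nu_x$ to it. For $v\in\mathcal V_2$ we proceed symmetrically. Each $\nu_v$ has mass at most $13$ and atoms at most $1$, and
$$\int_{\mathcal V_1}\nu_v\,\mathrm d\sigma(v)=\int_{\mathcal V_2}\nu_v\,\mathrm d\sigma(v)=\nu.$$
Define $Df(v)=\int f\,\mathrm d\nu_v$ on $\mathcal V_1$ and $Df(v)=-\int f\,\mathrm d\nu_v$ on $\mathcal V_2$. Then $D\colon L^2(\nu)\to L^2(\sigma)$ is bounded, and its adjoint is $D^*\varphi=\varphi\circ\alpha-\varphi\circ\beta$.

In a finite model, an extreme point of $\{h:|h|\le1,\ Dh=0\}$ has no more coordinates in $]-1,1[$ than there are blocks. This is the principle used in \cite{Beck1981}. It cannot be applied directly in a measurable setting, where such equations may have no nonzero integrable solution, as Kun's examples show \cite{Kun2021}. We prove an approximate version.

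\begin{lemma}\label{BF}
For every $t>0$ there is a Borel function $h$ with $|h|\le1$,
$$\|Dh\|_2^2\le tm\qquad\text{and}\qquad\nu(\{|h|\le1/2\})\le3\sigma(\mathcal V)+1.$$
\end{lemma}

\begin{proof}
Put $\Phi(h)=\|h\|_2^2-t^{-1}\|Dh\|_2^2$ and $\kappa=1+26/t$. Among the Borel functions with $|h|\le1$, choose one for which $\Phi(h)$ is nonnegative and within $1/(4\kappa^2)$ of the supremum. The first inequality follows from $\Phi(h)\ge0$.

Let $\Omega=\{|h|\le1/2\}$. If $g$ vanishes outside $\Omega$ and $|g|\le\kappa$, then both functions $h\pm g/(2\kappa)$ are bounded by $1$. The parallelogram identity for the quadratic form $\Phi$ therefore gives
\begin{equation}\label{second}
\Phi(g)\le1.
\end{equation}
For the rest of the proof we restrict $\nu$ and all the $\nu_v$ to $\Omega$, and redefine $D$ accordingly. This does not change $\Phi(g)$ for such $g$.

For a point $z$ in the block indexed by $v$, let $\bar v_z$ be the index of the other block containing $z$. The equation $(t+DD^*)\varphi=\psi$ reads
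\begin{equation}\label{laplace}
t\varphi(v)+\int\bigl(\varphi(v)-\varphi(\bar v_z)\bigr)\,\mathrm d\nu_v(z)=\psi(v),
\end{equation}
or equivalently
$$\varphi(v)=\frac{\psi(v)+\int\varphi(\bar v_z)\,\mathrm d\nu_v(z)}{t+\nu_v(\Omega)}.$$
The right-hand side is a contraction, with ratio at most $13/(t+13)$, on the everywhere defined bounded Borel functions. Hence, for bounded Borel $\psi$, there is a unique bounded Borel solution $\varphi=G\psi$. The Neumann series shows that $G$ is a positive Borel kernel, and its total mass is $1/t$. Write $G(u,v)=(G\mathbf 1_{\{v\}})(u)$. For $u\ne v$ we have $G(u,v)\le\frac{13}{t+13}\sup_{u'}G(u',v)$, so
\begin{equation}\label{maxp}
0\le G(u,v)\le G(v,v).
\end{equation}

The signed kernel $H=D^*GD$ has norm at most $26/t$ on bounded functions. On $L^2(\nu)$ it is the self-adjoint operator $D^*D(t+D^*D)^{-1}$, so $t^{-1}D^*D(1-H)=H$. Let $\xi$ be a Borel function on $\Omega$ with values $\pm1$, and let $g=\xi-H\xi$ on $\Omega$. Then $|g|\le\kappa$, and \eqref{second} yields
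$$1\ge\Phi(g)=\langle(1-2H)(1-H)\xi,\xi\rangle\ge\nu(\Omega)-3\langle H\xi,\xi\rangle.$$
Give $\xi$ independent uniform random signs on the cells of the $k$th dyadic partition of the square. The expectation of $\langle H\xi,\xi\rangle$ is $\int H(z,S_k(z))\,\mathrm d\nu(z)$, where $S_k(z)$ is the cell containing $z$. By dominated convergence as $k\to\infty$,
\begin{equation}\label{trace}
\nu(\Omega)\le1+3\int H(z,\{z\})\,\mathrm d\nu(z).
\end{equation}

It remains to bound this integral. The computation is an analogue of Foster's identity for electrical networks \cite{Foster1949}. Fix $z\in\Omega$ and put $u=\alpha(z)$, $v=\beta(z)$. Then $D\mathbf 1_{\{z\}}=a\mathbf 1_{\{u\}}-b\mathbf 1_{\{v\}}$, where $a=\nu_u(\{z\})\le1$ and $b=\nu_v(\{z\})\le1$. Hence
$$H(z,\{z\})=a\bigl(G(u,u)-G(v,u)\bigr)+b\bigl(G(v,v)-G(u,v)\bigr).$$
Both differences are nonnegative by \eqref{maxp}, so we may replace $a$ and $b$ by $1$ in an upper bound. Integrating, and using \eqref{laplace} with $\psi=\mathbf 1_{\{v\}}$, we obtain
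\begin{align*}
\int H(z,\{z\})\,\mathrm d\nu(z)&\le\int_{\mathcal V}\int\bigl(G(v,v)-G(\bar v_z,v)\bigr)\,\mathrm d\nu_v(z)\,\mathrm d\sigma(v)\\
&=\int_{\mathcal V}\bigl(1-tG(v,v)\bigr)\,\mathrm d\sigma(v)\le\sigma(\mathcal V).
\end{align*}
Together with \eqref{trace}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{balance}]
Take $h_0$ from Lemma \ref{BF}, with $t$ to be chosen. By \eqref{blocks}, $\int|h_0|\,\mathrm d\nu\ge m/4-7/2$. Let $A_0$ be the set of $x$ with $\sum_k|Dh_0(x,k)|>1$, the sum being over $(x,k)\in\mathcal V_1$. Define $B_0$ similarly with $\mathcal V_2$. Then
$$\lambda(A_0)+\lambda(B_0)\le\|Dh_0\|_1\le\eta:=\bigl(tm\,\sigma(\mathcal V)\bigr)^{1/2}.$$
A vertical interval consists of complete blocks and at most two partial ones. Therefore
\begin{equation}\label{good}
\Bigl|\int_Jh_0(x,y)\,\mathrm d\nu_x(y)\Bigr|\le27\qquad\text{for all intervals $J$ and all }x\notin A_0,
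\end{equation}
and symmetrically for $y\notin B_0$.

Deleting the exceptional columns could spoil this estimate in other rows, so we damp $h_0$ gradually. Define
$$A_{k+1}=A_k\cup\{x:\nu_x(B_k)>1\},\qquad B_{k+1}=B_k\cup\{y:\nu^y(A_k)>1\}.$$
Since $\int\nu_x(B_k)\,\mathrm dx\le M\lambda(B_k)$, and symmetrically, we have $\lambda(A_k)+\lambda(B_k)\le(1+M)^k\eta$. Put
$$p(x)=\frac{\#\{0\le k<M:x\notin A_k\}}M,\qquad q(y)=\frac{\#\{0\le k<M:y\notin B_k\}}M,$$
and $h(x,y)=h_0(x,y)\min\{p(x),q(y)\}$. We claim that, for every $x$,
\begin{equation}\label{damp}
\int\bigl(p(x)-\min\{p(x),q(y)\}\bigr)\,\mathrm d\nu_x(y)\le2.
\end{equation}
Let $p(x)=k/M$. If $k\le1$, the integrand is at most $1/M$. If $k\ge2$, then $x\notin A_{k-1}$, so $\nu_x(B_{k-2})\le1$, and outside $B_{k-2}$ the integrand is again at most $1/M$. As $\nu_x$ has mass at most $M$, the claim follows.

Since $p=0$ on $A_0$, inequalities \eqref{good} and \eqref{damp} give $|\int_Jh(x,y)\,\mathrm d\nu_x(y)|\le29$ for all $x$ and $J$. The same holds for the horizontal sections, so $\|F\|\le29$. Finally, $h=h_0$ outside $(A_M\times[0,1])\cup([0,1]\times B_M)$, a set of $\nu$-measure at most $M(1+M)^M\eta$. For small $t$ this is at most $1/2$, and then $\int|h|\,\mathrm d\nu\ge m/4-4$.
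\end{proof}

\subsection{Which sets force a signed measure?}

\begin{theorem}\label{core}
Let $K\subseteq[0,1]^2$ be compact.
\begin{itemize}
\item[(a)] Every $F\in\mathcal L$ with $\supp(F)\subseteq K$ induces a signed measure if, and only if, $\ell(K)<\infty$. In this case
\begin{equation}\label{formula}
\ell(K)=\Lambda(K)=\min_{E}\Bigl(\int_0^1\#E_x\,\mathrm dx+\int_0^1\#(K\setminus E)^y\,\mathrm dy\Bigr),
\end{equation}
where $E$ runs over the Borel subsets of $K$.
\item[(b)] Every $F\in\mathcal L$ with $\supp^-(F)\subseteq K$ induces a signed measure if, and only if, $\ell^*(K)<\infty$. In this case $\ell^*(K)=\Lambda(K)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The condition is sufficient by Lemma \ref{upper}. Conversely, suppose that $\Var$ is finite on $\mathcal L(K)$. It is a supremum of continuous seminorms, so the uniform boundedness principle gives a constant $L$ with $\Var(F)\le L\|F\|$ on $\mathcal L(K)$. Apply Theorem \ref{balance} to the restriction to $K$ of any admissible $\nu$. The resulting function lies in $\mathcal L(K)$, so $\nu(K)/4-5\le29L$. Hence $\Lambda(K)<\infty$.

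For each $S\in\mathcal G_N$, Theorem \ref{dual} gives a function in $\mathcal L(K\cap S)$ with norm at most $1$ and total mass $\ell_\infty(K\cap S)$. By hypothesis it induces a signed measure $\mu_S$. By Lemma \ref{adm}, $|\mu_S|$ is admissible, and so it is concentrated on $K\cap\mathrm{int}(S)$. Thus $\sum_S|\mu_S|$ is admissible, and \eqref{grid} gives
$$\ell_{\sqrt2/N}(K)\le\sum_S\ell_\infty(K\cap S)\le\sum_S|\mu_S|(K)\le\Lambda(K).$$
Letting $N\to\infty$ and using Lemma \ref{upper}(c), we get $\ell(K)=\Lambda(K)<\infty$.

We turn to the last equality in \eqref{formula}. An admissible $\nu$ satisfies $\nu(E)\le\int\#E_x\,\mathrm dx$, and symmetrically. So each sum in \eqref{formula} is at least $\Lambda(K)$. The admissible measures concentrated on $K$ have bounded mass and are closed under finite maxima and increasing limits. Hence one of them, $\nu$, has mass $\Lambda(K)$. Put $a(x,y)=\nu_x(\{y\})$ and $b(x,y)=\nu^y(\{x\})$. Then $\max\{a,b\}=1$ holds $\nu$-almost everywhere. Otherwise, for some $\varepsilon>0$, multiplying $\nu$ by $1+\varepsilon$ on $\{\max\{a,b\}\le1/(1+\varepsilon)\}$ would give an admissible measure of larger mass.

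Let $E_1=K\cap\{a=1\}$, $E_2=(K\cap\{b=1\})\setminus E_1$ and $Z=K\setminus(E_1\cup E_2)$. Then $\nu(Z)=0$ and
$$\Lambda(K)=\int_0^1\#(E_1)_x\,\mathrm dx+\int_0^1\#(E_2)^y\,\mathrm dy.$$
For every copula $C$ the measure $\nu+\mu_C|_Z$ is admissible, so $\mu_C(Z)=0$. By Kellerer's theorem, $Z\subseteq(A\times[0,1])\cup([0,1]\times B)$ with Borel null sets $A,B$. The minimum is attained at $E=E_1\cup(Z\cap(A\times[0,1]))$.

(b) Sufficiency again follows from Lemma \ref{upper}. Conversely, the hypothesis implies that of (a), so $\Lambda(K)<\infty$. Repeat the second paragraph of the proof with the functions $F^*$ of Theorem \ref{dual}, and with $\mu_S^-$ in place of $|\mu_S|$. This gives $\ell^*(K)\le\Lambda(K)$, and the reverse inequality follows from $\Lambda\le\ell\le\ell^*$.
\end{proof}

We now return to quasi-copulas. Let $U$ be the interior of a window $W$, and let $K$ be compact. A \emph{portion} of $K$ is a set $K\cap R$, where $R\subset U$ is a rectangle whose interior meets $K$. A quasi-copula $Q$ \emph{realizes} $K$ in $U$ if $\supp(Q)\cap U=K\cap U$. We write $K_\infty$ for the set of points $z\in U$ such that $\ell(K\cap R)=\infty$ whenever $z\in\mathrm{int}(R)$.

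\begin{theorem}\label{local}
Let $K\subseteq[0,1]^2$ be compact and let $U$ be the interior of a window.
\begin{itemize}
\item[(a)] Some quasi-copula realizes $K$ in $U$ if, and only if, every portion of $K$ has positive rectangular length.
\item[(b)] Suppose that this is the case. Every quasi-copula that realizes $K$ in $U$ induces a signed measure near each point of $U\setminus K_\infty$, and there is one that induces a signed measure near no point of $K_\infty$.
\item[(c)] The following are equivalent: some $Q\in\mathcal Q_S$ realizes $K$ in $U$; some copula realizes $K$ in $U$; no portion of $K$ is marginally null.
\end{itemize}
\end{theorem}

\begin{proof}
If $Q$ realizes $K$ and $R\subset U$, then $Q_R\in\mathcal L(K\cap R)$, and $Q_R\neq0$ when $\mathrm{int}(R)$ meets $K$. So Lemma \ref{upper}(a) gives the necessity in (a) and the first assertion of (b).

For the converse statements we work in the Banach space $\mathcal L(K\cap W)$. Let $R\subset U$ be a rectangle with rational vertices. If $\ell(K\cap R)>0$, then $\{F:F_R=0\}$ is a closed proper subspace, by Theorem \ref{dual}. If $\ell(K\cap R)=\infty$, then the closed sets $\{F:\Var(F_R)\le k\}$, $k\in\mathbb N$, lie in a proper subspace, by Theorem \ref{core}. All these sets are nowhere dense, so Baire's theorem provides an $F$ outside their union. If all portions have positive rectangular length, a completion of $F$ realizes $K$ in $U$, and it induces a signed measure near no point of $K_\infty$.

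For (c), let $Q\in\mathcal Q_S$ realize $K$. Each portion has positive $|\mu_Q|$-measure, so by Lemma \ref{adm} it is not marginally null. Now suppose that no portion is marginally null. Enumerate as $P_1,P_2,\ldots$ the portions defined by rational rectangles. By Kellerer's theorem there are copulas $C_j$ with $\mu_{C_j}(P_j)>0$. The distribution function of $\sum_j2^{-j}\mu_{C_j}|_{P_j}$ belongs to $\mathcal L(K\cap W)$. Its completion is a copula that realizes $K$ in $U$. Since copulas belong to $\mathcal Q_S$, the proof is complete.
\end{proof}

\begin{remark}\rm
The absolutely continuous mass outside the window can be avoided. Let $K\subseteq[1/3,4/9]^2$ and $U=\,]1/4,1/2[^2$. Let $\widehat K$ be the union of the four translates $K+\{0,2/9\}^2$ and the curve $\Gamma$ given by $|x-1/2|+|y-1/2|=1/2$. The copula $C$ distributed uniformly on $\Gamma$ has gradient $(1/2,1/2)$ on $[1/3,2/3]^2$. Given $F\in\mathcal L(K)$ with $\|F\|\le1/2$, place its mass on the four translates with checkerboard signs. The resulting function vanishes outside $[1/3,2/3]^2$ and has partial derivatives in $[-1/2,1/2]$, so its sum with $C$ is a quasi-copula. Choosing $F$ as in the last proof, we see that $\widehat K$ is the \emph{entire} support of a quasi-copula exactly when all portions of $K$ have positive rectangular length. It is the support of some $Q\in\mathcal Q_N$ exactly when, in addition, $\ell(K)=\infty$.
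\end{remark}

For the negative support no window is needed.

\begin{theorem}\label{negative}
Let $K\subseteq[0,1]^2$ be compact.
\begin{itemize}
\item[(a)] Every quasi-copula with $\supp^-(Q)\subseteq K$ is a copula if, and only if, $\ell^*(K)=0$.
\item[(b)] Suppose that $K\subset\,]0,1[^2$. Every quasi-copula with $\supp^-(Q)\subseteq K$ belongs to $\mathcal Q_S$ if, and only if, $\ell^*(K)<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{upper}(b) gives $\Var(Q)\le1+2\ell^*(K)$, so both conditions are sufficient.

Suppose that $\ell^*(K)>0$. The function $F^*$ of Theorem \ref{dual} gives negative volume to some square of $\mathcal G_3$, and by continuity to some window $W$ inside that square. A completion of $F^*_W$ has negative support in $K$ and is not a copula.

Suppose that $K\subset\,]0,1[^2$ and $\ell^*(K)=\infty$. For large $N$, all the squares of $\mathcal G_N$ that meet $K$ are windows. By \eqref{grid}, one of them, $W$, satisfies $\ell^*(K\cap W)=\infty$. Theorem \ref{core} gives $F\in\mathcal L$ with $\supp^-(F)\subseteq K\cap W$ and $\Var(F)=\infty$. Since $F-F_W$ is 2-increasing, $\Var(F_W)=\infty$. A completion of $F_W$ belongs to $\mathcal Q_N$ and has negative support in $K$.
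\end{proof}

\subsection{Comparison with Hausdorff measures}

A set of small diameter $d>0$ is covered by at most four dyadic squares of side less than $2d$. Keeping the maximal squares of a finite cover, we obtain
$$\ell(K)\le\ell^*(K)\le8\,\mathcal H^1(K).$$
This recovers the bound $\dim_{\mathcal H}(\supp(Q))\ge1$ of \cite{FQU}. There is no reverse inequality. The graph of any continuous function satisfies $\ell^*\le1$, whatever its dimension, since it is covered by one small rectangle in each of many thin columns.

Parts (a) and (c) of Theorem \ref{local} give different conditions. We now determine how large a set must be for the difference to appear. Here $\mathcal H^\phi$ is the Hausdorff measure with gauge function $\phi$.

\begin{theorem}\label{hausdorff}
\begin{itemize}
\item[(a)] If $K$ is compact, marginally null and of $\sigma$-finite $\mathcal H^1$-measure, then $\ell^*(K)=0$. Consequently, if the support of a quasi-copula has $\sigma$-finite $\mathcal H^1$-measure, then in the interior of each window it coincides with the support of a copula.
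\item[(b)] For every gauge function $\phi$ with $\phi(t)/t\to0$ as $t\to0$, there is a quasi-copula whose support is marginally null and has $\mathcal H^\phi$-measure zero.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The set $K$ is a countable union of Borel sets of finite $\mathcal H^1$-measure, each with a null projection on one of the axes. By inner regularity, $K=Z\cup\bigcup_kK_k$, where $\mathcal H^1(Z)=0$ and each $K_k$ is compact with a null projection.

Fix $\varepsilon>0$. Choose successively a neighbourhood $O_k$ of $K_k$ in $[0,1]^2$ that is a union of $n_k$ parallel closed strips, of total width $\varepsilon_k$, with
$$\varepsilon_k(1+n_1+\cdots+n_{k-1})\le2^{-k}\varepsilon.$$
Cover $Z$ by relatively open sets, each contained in at most four dyadic squares, so that the sides of all these squares add up to at most $\varepsilon$. By compactness, $K$ is covered by finitely many of the $O_k$ and finitely many of the squares. We may take the squares to be non-overlapping.

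The sides of these strips and squares determine a grid. Assign each covered cell to the square containing it, if there is one, and otherwise to the first $O_k$ containing it. Merge the cells assigned to vertical strips into maximal vertical runs, and those assigned to horizontal strips into maximal horizontal runs. The runs and the squares form a strict tiling of $K$.

In a given column of the grid, all vertical runs come from a single $O_k$. Their number is at most $1+n_1+\cdots+n_{k-1}$ plus the number of squares crossing that column. The same holds for rows. So the runs contribute at most $\varepsilon+2\varepsilon$ to $\sum w$, and the squares at most $\varepsilon$. Hence $\ell^*_\infty(K)=0$.

For the consequence, the portions of a support have $\ell>0$ by Theorem \ref{local}(a). If they are $\sigma$-finite, they are therefore not marginally null, and Theorem \ref{local}(c) applies.

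(b) Consider the quasi-transformation matrices
$$T_0=\frac13\begin{pmatrix}0&1&0\\1&-1&1\\0&1&0\end{pmatrix},\qquad T_1=\frac13\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix}.$$
For either matrix $T$, let $T(Q)$ place in each square of $\mathcal G_3$ a rescaled copy of the mass of $Q$, multiplied by the corresponding entry. Then $T(Q)$ is a quasi-copula whenever $Q$ is one \cite{FerRodUb2011}. Choose $k_1<k_2<\cdots$ with
$$(5/3)^j\,3^{k_j}\phi(\sqrt2\,3^{-k_j})\to0.$$
Let $T^{(k)}=T_0$ if $k\in\{k_1,k_2,\ldots\}$, and $T^{(k)}=T_1$ otherwise. Let $Q$ be a uniform limit point of $T^{(1)}\circ\cdots\circ T^{(k)}(\Pi)$, where $\Pi(x,y)=xy$. Its support is covered by $5^j3^{k_j-j}$ squares of side $3^{-k_j}$, so it is $\mathcal H^\phi$-null.

Let $A$ consist of the triadic rationals and of the numbers in which the frequency of the ternary digit $1$, along the positions $k_j$, does not tend to $1/3$. By the law of large numbers, $\lambda(A)=0$. If $(x,y)\in\supp(Q)$ and $x,y\notin A$, then at each position $k_j$ at least one of $x,y$ has the digit $1$. This contradicts the two frequencies being $1/3$. So the support is marginally null.
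\end{proof}

\begin{remark}\rm
Taking $k_j=j$ shows that the support $K$ of the invariant quasi-copula $Q_{T_0}$ of \cite{FerRodUb2011,FQU} is marginally null. Thus $\Lambda(K)=0$, while $\ell_\infty(K)\ge1$ and, by Theorem \ref{core}, $\ell(K)=\infty$. By compactness, $K$ is also a union of two compact sets with arbitrarily small $\ell_\infty$. In the language of Remark \ref{wave}, the Lipschitz capacity of the wave operator is neither semiadditive nor controlled by positive measures. This contrasts with Tolsa's theorem on analytic capacity \cite{Tolsa2003}.
\end{remark}

\section{The multidimensional case}\label{multi}

The definitions of $\mathcal L$, of the support and of $\ell$ extend to $[0,1]^n$, with boxes in place of rectangles and $w$ the length of the shortest edge. An $n$-quasi-copula satisfies $\|Q\|\le2^{n-2}$, and the proof of Lemma \ref{upper}(a) is unchanged. Hence $\ell(K)<\infty$ still implies that every $F\in\mathcal L(K)$, and in particular every $n$-quasi-copula supported in $K$, induces a signed measure. The converse in Theorem \ref{core}(a), however, is special to the plane.

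\begin{theorem}\label{higher}
For every $n\ge3$ there is a compact set $K\subset\,]0,1[^n$ with $\ell(K)=\infty$ such that every grounded Lipschitz function supported in $K$ induces a signed measure.
\end{theorem}

The reason is that the sections are now at least two-dimensional, and weights on a planar point set cannot always be balanced. The following lemma is a weighted form of Roth's argument on irregularities of distribution \cite{Roth1954}.

\begin{lemma}\label{roth}
For every integer $r\ge1$ there is a finite set $P\subset[0,1[^2$, with $\#P\ge16^r/7$, such that for all real weights $(f_p)_{p\in P}$ the function $\Delta(u)=\sum_{p\le u}f_p$ satisfies
$$\sum_{p\in P}|f_p|\le120\,r^{-1/2}\,\#P\,\|\Delta\|_{L^\infty([0,1]^2)}.$$
\end{lemma}

\begin{proof}
Let $m=4r$ and consider the $2^m$ points $p=(0.e_1\ldots e_m,\ 0.e_m\ldots e_1)$, written in binary. Call $k\in\{2,6,\ldots,m-2\}$ \emph{good} for $p$ if $e_{k-1}\ne e_k$ and $e_{k+1}\ne e_{k+2}$. The number of good indices is at most $r$ and has mean $r/4$. So the set $P$ of points with at least $r/8$ good indices has $\#P\ge2^m/7$.

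Let $k$ be good for $p\in P$. The half-open dyadic rectangle with sides $2^{-k}$ and $2^{k-m}$ that contains $p$ contains no other point of $P$. Moreover, each coordinate of $p$ lies in the middle half of the corresponding side. Let $\chi$ be the product Haar function of this rectangle, with values $\pm1$ on it. The other points contribute nothing to $\langle\Delta,\chi\rangle$, so
$$|\langle\Delta,\chi\rangle|\ge|f_p|\,2^{-m}/16,\qquad\|\chi\|_2^2=2^{-m}.$$
Different pairs $(p,k)$ give orthogonal functions. By the inequalities of Bessel and Cauchy--Schwarz,
$$\|\Delta\|_\infty^2\ge\frac r8\cdot\frac{2^{-m}}{256}\sum_pf_p^2\ge\frac{r}{14336\,(\#P)^2}\Bigl(\sum_p|f_p|\Bigr)^2,$$
and $14336<120^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{higher}]
For $j\ge1$, let $P_j$ be given by Lemma \ref{roth} with $r=4^j$. Consider the union of disjoint segments
$$\{(p_1+s,\,p_2+s,\,s,\ldots,s):p\in P_j,\ 0\le s\le1\}\subset[-1,3]^n.$$
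Let $K_j$ and $B_j$ be the images of this set and of $[-1,3]^n$ under a homothety of ratio $1/\#P_j$. We place the cubes $B_j$ in $]0,1[^n$ so that they are pairwise disjoint and converge to a point $z_0\in\,]0,1[^n$ lying in none of them. Put $K=\{z_0\}\cup\bigcup_jK_j$.

Parametrize the segments by their third coordinate. The total parameter length in each $K_j$ is $1$. A sufficiently small box $R$ meets at most one segment of $K_1\cup\cdots\cup K_J$, and it does so in a parameter interval of length at most $w(R)$. Hence $\ell(K)\ge J$ for every $J$. On the other hand, small cubes placed along the segments show that $\ell(K_j)\le1$.

Let $F\in\mathcal L(K)$ with $\|F\|\le1$. Then $F_{B_j}$ induces a signed measure on $K_j$. Testing on small cubes shows that on each segment it has a density $f_p(s)$, bounded by $1$, with respect to the parameter. The volume of the box
$$[0,u_1]\times[0,u_2]\times[s,s']\times[0,1]^{n-3}$$
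under $F_{B_j}$ has absolute value at most $s'-s$. Differentiating in $s$ for rational $u_1,u_2$, we find that for almost every $s$ the weights $f_p(s)$ satisfy $\|\Delta\|_\infty\le1$. Here we use that the section of $K_j$ at height $s$ is a homothetic copy of $P_j$. The parameter runs over an interval of length $1/\#P_j$, so Lemma \ref{roth} gives
$$\Var(F_{B_j})=\int\sum_p|f_p(s)|\,\mathrm ds\le120\cdot2^{-j}.$$

If $B$ is a small cube centred at $z_0$, then $F-F_B=\sum_j(F_{B_j}-F_{B_j\cap B})$, and only finitely many terms are nonzero. Thus $\Var(F-F_B)\le120$. As $B$ shrinks, $F_B\to0$ uniformly. Since $\Var$ is lower semicontinuous, $\Var(F)\le120$.
\end{proof}

\begin{problem}
For $n\ge3$, find a geometric description of the compact sets $K$ such that every $F\in\mathcal L(K)$ induces a signed measure.
\end{problem}

\section{Conclusions}\label{conclus}

In the open unit square, the local structure of the supports of bivariate quasi-copulas is governed by the rectangular length. Its positivity decides which sets occur, and its finiteness decides where a signed measure is forced. The strict version plays the same role for negative supports. Locally, quasi-copulas in $\mathcal Q_S$ have the same supports as copulas. General quasi-copulas have further supports, which appear just beyond $\sigma$-finite $\mathcal H^1$-measure.

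We have not characterized entire supports in general, since there the marginal conditions link distant parts of the square. In dimension $n\ge3$, finite rectangular length is a sufficient condition for a signed measure, but Theorem \ref{higher} shows that it is not the exact criterion.

\end{document}
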